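\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\def \R {\mathbb{R}}
\def \cB {\mathcal{B}}
\def \cE {\mathcal{E}}
\def \cN {\mathcal{N}}
\def \cS {\mathcal{S}}
\def \cV {\mathcal{V}}
\def \eps {\varepsilon}
\def \la {\langle}
\def \ra {\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The Closure of the Admissible Control Inputs of the Multivariate Feedback Particle Filter and Sharp Bounds on Their Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the existence and uniqueness theory for the control input of the multivariate feedback particle filter (FPF) can be taken. We work at a fixed time, with a smooth scalar observation function $h$ and a smooth positive density $p$ on $\R^d$ which satisfies a Poincar\'e inequality with constant $C_P$ and has $\nabla^2\log p$ bounded. If $h\in L^4(p)$, the standard explicit control has a square-integrable drift, of norm $O(C_P^{3/2})$ for large $C_P$ when the other data are bounded. Neither the exponent $4$ nor the exponent $3/2$ can be lowered, in any dimension and whichever gain is used, within bounds that are polynomial in the other data. In particular, $h\in H^j(p)$ for all $j$ does not guarantee an admissible control, contrary to a claim of Luo. Our main result concerns $d\geq2$ and $h\in L^4(p)$. The exact controls that differ from the explicit one by smooth compactly supported fields are dense, weakly in the gain and strongly in the drift, in a convex set described by convex test functions. This gives a formula for the least drift among all exact controls. For two unit Gaussian modes at $\pm re_1$ and $h=x_1$, the explicit drift has norm of order $r^{5/2}e^{3r^2/4}$, while the infimum is of order $r^2e^{r^2/2}$ once $d\geq2$.
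\end{abstract}

\section{Introduction}

The aim of nonlinear filtering is to compute the conditional density $p$ of a hidden state $X_t\in\R^d$ from the past of an observation process $Z_t$, here scalar:
\begin{equation*}
dX_t=a(X_t)dt+\sigma_BdB_t,\qquad dZ_t=h(X_t)dt+dW_t.
\end{equation*}
The feedback particle filter (FPF) \cite{YMM,YLMM} represents $p$ by unweighted particles. Each follows the state dynamics with an added control input $K\,dZ_t+u\,dt$. Put $\hat h=\int hp\,dx$ and $w=u+\hat hK$, so that the input reads $K(dZ_t-\hat h\,dt)+w\,dt$. We call $K$ the gain and $w$ the drift. The forward equation of a particle agrees with the Kushner-Stratonovich equation when
\begin{align}\label{eqn-K}
\nabla\cdot(pK)&=-(h-\hat h)p,\\\label{eqn-w}
\nabla\cdot(pw)&=\frac12\sum_{i,j=1}^d\partial_i\partial_j(pK_iK_j).
\end{align}
The explicit control of \cite{YLMM} takes the gradient solution $K_0$ of \eqref{eqn-K}, together with
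\begin{equation}\label{eqn-explicit}
w_0=-\tfrac12(h-\hat h)K_0+\tfrac12(K_0\cdot\nabla)K_0.
\end{equation}
Under a Poincar\'e inequality, a bound on $\nabla^2\log p$ and $h\in H^1(p)$, one has $K_0\in H^1(p)$ and $w_0\in L^1(p)$ \cite{LMMR,YLMM}. Conditions on the model that give the Poincar\'e inequality appear in \cite{LMMR,PRS}.

Luo \cite{Luo} derived \eqref{eqn-K}-\eqref{eqn-w} from an arbitrary f-divergence and introduced a stronger notion of admissibility, in which the drift lies in $L^2(p)$. That paper asserts that such a drift exists when $h\in H^j(p)$ with $j\geq\lfloor\frac{d+2}4\rfloor$, and that the explicit control is the only admissible one. It is known that uniqueness needs a further restriction when $d\geq2$, since divergence-free fields may be added. Taghvaei and Mehta select a control by optimal transport \cite{TM16,TM21}. In the nonlinear case they keep $K_0$ and replace the drift by its gradient part. Abedi and Surace \cite{AS} classify the linear filters for linear Gaussian models, minimize a drift cost among them, and ask whether the gradient gain is the most relevant one in general. We know of no earlier result that minimizes the $L^2$ norm of the drift over all nonlinear gains. The problem is not convex as posed, because \eqref{eqn-w} is quadratic in $K$.

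This leaves two questions. The first is when a drift in $L^2(p)$ exists and how large it must be. In section III we bound $w_0$ in terms of the fourth moment of $h$, the Hessian bound and the power $3/2$ of the Poincar\'e constant. We then show that both exponents are sharp, by lower bounds that hold for \emph{every} solution of \eqref{eqn-K}-\eqref{eqn-w} in $L^2(p)$. As a consequence, the existence statement of \cite[section IV-B]{Luo} fails for every smooth positive density with a Poincar\'e inequality and bounded $\nabla^2\log p$, however large $j$ is.

The second question is what takes the place of uniqueness. In section IV, for $d\geq2$ and under the assumptions of the existence theorem, we identify the closure of the set of solutions. It is obtained by relaxing \eqref{eqn-w} to an inequality against convex functions. In section V we deduce a duality formula for the least drift and evaluate it for product densities when $h$ depends on one coordinate. For a bimodal density, the explicit drift exceeds the optimum by an exponential factor.

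The proof of the closure theorem adapts the method of subsolutions and convex integration \cite{N,DS}. For $d=2$, constant $p$ and $K=(\partial_2v,-\partial_1v)$, equation \eqref{eqn-w} is a Monge-Amp\`ere equation for $v$, to which that method was applied in \cite{LP,CHI}. Those constructions control an error at the level of $KK^T$. The drift is a derivative of $KK^T$, and a plane wave generally leaves in it an error of order one. We cancel this error by using circular wave fronts and a nearly two-valued profile. We also use the duality between convex functions and positive semidefinite matrix fields, which goes back to \cite{Li}; see also \cite{CW}.

Like \cite[section IV]{Luo}, all our results concern \eqref{eqn-K}-\eqref{eqn-w} at a fixed time. We make no claim about the solvability of the resulting particle equation.

\section{Preliminaries}

Throughout, $p=e^{-U}$ is a smooth positive probability density on $\R^d$, $h\in L^2(p)$ is smooth, and $g=h-\hat h$. We write $\la f\ra=\int fp\,dx$. The norm of $L^q(p)$ is $\|\cdot\|_q$, and $\|\cdot\|=\|\cdot\|_2$. The space $H^l(p)$ consists of the functions whose derivatives of order at most $l$ lie in $L^2(p)$. Our assumptions are:
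\begin{enumerate}
\item[(H1)] $h\in L^4(p)$;
\item[(H2)] $\|f-\la f\ra\|^2\leq C_P\|\nabla f\|^2$ for all $f\in H^1(p)$;
\item[(H3)] $\nabla^2U\geq-MI_d$ for some $M\geq0$.
\end{enumerate}
We always assume (H2). It is the Poincar\'e assumption of \cite{Luo}, read with the mean-zero normalization of \cite{LMMR,YLMM}. It implies $\la e^{c|x|}\ra<\infty$ for some $c>0$ \cite[section 4.4]{BGL}. We fix cutoffs $\chi_R(x)=\chi_1(x/R)\in C_c^\infty$ with $0\leq\chi_R\uparrow1$ as $R\to\infty$, and an even mollifier $\eta_\eps$ which is the square of a test function.

\begin{definition}
A \emph{gain} is a field $K\in L^2(p)$ solving \eqref{eqn-K} in distributions. A pair $(K,w)$ is \emph{exact} if $K$ is a gain and $w\in L^2(p)$ solves \eqref{eqn-w} in distributions. An exact pair is \emph{admissible} if $K\in H^l(p)$, where $l=\lfloor\frac d2\rfloor+1$.
\end{definition}

Since $u\in L^2(p)$ if and only if $w\in L^2(p)$, this is the first clause of \cite[Definition 1]{Luo}. The second clause there concerns the invertibility of a discrete-time update, and we do not impose it.

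\begin{definition}
Let $\Psi$ be the cone of smooth convex functions on $\R^d$ with bounded Hessian. A pair $(K,w)$ is a \emph{subsolution} if $K$ is a gain, $w\in L^2(p)$, and
\begin{equation}\label{eqn-sub}
\la 2w\cdot\nabla\psi+K^T\nabla^2\psi K\ra\leq0\qquad\text{for all }\psi\in\Psi.
\end{equation}
We denote the set of exact pairs by $\cE$ and the set of subsolutions by $\cS$.
\end{definition}

The set $\cS$ is convex and closed in $L^2(p)\times L^2(p)$, hence weakly closed. Taking $\psi=|x|^2/2$ gives
\begin{equation}\label{eqn-Kbound}
\|K\|^2\leq2\|x\|\,\|w\|\qquad\text{on }\cS.
\end{equation}

\begin{lemma}\label{lem-test}
Let $(K,w)$ be exact. Then $\la K\cdot\nabla\phi\ra=\la g\phi\ra$ for all smooth Lipschitz $\phi$, and \eqref{eqn-sub} holds with equality. In particular, $\cE\subset\cS$ and
\begin{equation}\label{eqn-energy}
\|K\|^2=-2\la w\cdot x\ra.
\end{equation}
Moreover, for every $\rho>0$,
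\begin{equation}\label{eqn-tail}
\int_{|x|\geq\rho+2}\frac{|K|^2}{|x|}p\,dx\leq2\|w\|\left(\int_{|x|>\rho}|x|^2p\,dx\right)^{1/2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Test \eqref{eqn-K} with $\chi_R\phi$ and \eqref{eqn-w} with $\chi_R\psi$. The functions $\nabla(\chi_R\phi)$, $(1+|x|)^{-1}\nabla(\chi_R\psi)$ and $\nabla^2(\chi_R\psi)$ are bounded uniformly in $R\geq1$, so dominated convergence gives both identities.

For \eqref{eqn-tail}, take $\psi=\Lambda(|x|-\rho)$, where $\Lambda$ is smooth, $\Lambda=0$ on $(-\infty,0]$, $0\leq\Lambda''\leq1$, and $\Lambda''=1$ on $[1,\infty)$. The radial and tangential eigenvalues of $\nabla^2\psi$ are $\Lambda''$ and $\Lambda'/|x|$. They lie in $[0,1]$ and are at least $1/|x|$ when $|x|\geq\rho+2$. Since $|\nabla\psi|\leq|x|\mathbf 1_{|x|>\rho}$, the claim follows from \eqref{eqn-sub} and the Cauchy-Schwarz inequality.
\end{IEEEproof}

When $d=1$ there is at most one gain and at most one exact pair. Indeed, $pK$ and then $pw$ are determined up to additive constants, and both are integrable.

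\section{Existence of the control input and its sharpness}

\subsection{Existence under a fourth moment}

By (H2), there is a unique $\phi\in H^1(p)$ of mean zero with $\la\nabla\phi\cdot\nabla f\ra=\la gf\ra$ for all $f\in H^1(p)$. It is smooth by elliptic regularity, and $K_0=\nabla\phi$. For a smooth field $V$, put
\begin{equation*}
\Gamma[V]=\frac1{2p}\nabla\cdot(pVV^T),
\end{equation*}
the divergence being taken row by row. Then $w_0=\Gamma[K_0]$.

\begin{theorem}\label{thm-exist}
Under (H1)-(H3), $K_0\in L^4(p)$, the pair $(K_0,w_0)$ is exact, and
\begin{equation}\label{eqn-upper}
\|w_0\|\leq C\left(C_P^{1/2}+MC_P^{3/2}\right)\|g\|_4^2,
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

The proof, given in Appendix A, is a weighted form of the Bochner argument of \cite{LMMR}. When $\nabla^2U$ is bounded, the finiteness of $\|w_0\|$ can also be read from the $L^q$ theory of \cite{MPRS}. What matters here is the form of the constant.

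\begin{remark}\label{rm-adm}
If in addition $h\in H^l(p)$ and the derivatives of $U$ of orders $2,\dots,l+1$ are bounded, then $K_0\in H^l(p)$ by \cite[section IV-A]{Luo}, and $(K_0,w_0)$ is admissible.
\end{remark}

\subsection{The fourth moment cannot be lowered}

\begin{theorem}\label{thm-four}
Let $d\geq1$, let $p$ satisfy (H2), and let $\nabla^2U$ be bounded. There is a smooth $h$, lying with all its derivatives in $L^q(p)$ for every $q<4$, for which no exact pair exists.
\end{theorem}
\begin{IEEEproof}
Constants here may depend on $p$. The mean of $U$ over the ball $B(x,1)$ is at most $U(x)+C$. By Jensen's inequality and the exponential moment,
\begin{equation*}
p(x)\leq C\int_{B(x,1)}p\,dy\leq Ce^{-c|x|}.
\end{equation*}
Thus $U$ is bounded below, and the Hessian bound gives $|\nabla U|^2\leq C(U-\inf U)$.

For large $t$, let $z$ be a point of largest norm $\rho$ in the compact set $\{U\leq t\}$. Then $U(z)=t$, $\rho\leq Ct$, and $\rho\to\infty$ with $t$. The unit ball $B$ centered at $y=(\rho+3)z/\rho$ lies in $\{\rho+2\leq|x|\leq\rho+4\}$, and $p=e^{-t+O(\sqrt t)}$ on $B$ by Taylor's formula at $z$. Also,
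\begin{equation*}
\int_{|x|>\rho}|x|^2p\,dx\leq\int|x|^2\min\{e^{-t},Ce^{-c|x|}\}dx\leq Ct^{d+2}e^{-t}.
\end{equation*}
By \eqref{eqn-tail}, every exact pair, for any $h$, therefore satisfies
\begin{equation}\label{eqn-ball}
\int_B|K|^2p\,dx\leq\|w\|e^{-t/2+C\sqrt t}.
\end{equation}

Choose $t_n\geq n$ so that the corresponding balls $B_n=B(y_n,1)$ are disjoint. Fix a nonzero $\zeta\in C_c^\infty(B(0,1))$ and set
\begin{equation*}
\zeta_n=\zeta(\cdot-y_n),\qquad A_n=\exp\left(t_n/4+t_n^{3/4}\right),\qquad h=\sum_nA_n\zeta_n.
\end{equation*}
For $q<4$ and every $j$, we have $\|\nabla^jh\|_q^q\leq C_{j,q}\sum_nA_n^qe^{-t_n+C\sqrt{t_n}}<\infty$. For large $n$,
\begin{equation*}
\la g\zeta_n\ra=A_n\la\zeta_n^2\ra-\hat h\la\zeta_n\ra\geq A_ne^{-t_n-C\sqrt{t_n}}.
\end{equation*}
If $(K,w)$ were exact, \eqref{eqn-ball} would give
\begin{equation*}
\la g\zeta_n\ra^2=\la K\cdot\nabla\zeta_n\ra^2\leq\|\nabla\zeta_n\|^2\int_{B_n}|K|^2p\,dx\leq\|w\|e^{-3t_n/2+C\sqrt{t_n}}.
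\end{equation*}
Hence $\|w\|\geq\exp(2t_n^{3/4}-C\sqrt{t_n})\to\infty$, a contradiction.
\end{IEEEproof}

\begin{remark}
This $h$ belongs to $H^j(p)$ for all $j$. The existence proof in \cite[section IV-B]{Luo} applies the Sobolev embedding theorem with the weight $p$, and that step is not valid.
\end{remark}

\subsection{The exponent $3/2$ cannot be lowered}

Let $\gamma$ and $\Phi$ be the standard normal density and distribution function. For $r\geq2$ put
\begin{equation*}
m_r(x)=\tfrac12[\gamma(x-r)+\gamma(x+r)]=\gamma(r)e^{-x^2/2}\cosh rx,\qquad F(x)=\int_x^\infty ym_r(y)dy.
\end{equation*}
For the density $m_r$ and $h(x)=x$, the scalar gain is $k=F/m_r$ and the drift is $\omega=S'/(2m_r)$, where $S=m_rk^2=kF$. The following facts are proved in Appendix B.

\begin{lemma}\label{lem-bimodal}
We have $S\leq S(0)$ for $|x|\leq r/2$, and $k\leq\bar k:=1+r/\gamma(r/2)$ for $|x|\geq r/2$. The gain $k$ lies in $H^j(m_r)$ for all $j$. As $r\to\infty$, the Poincar\'e constant of $m_r$ is $O(re^{r^2/2})$, and
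\begin{equation}\label{eqn-asym}
S(0)\sim\frac{r^2}{4\gamma(r)},\qquad\|k\|^2\sim\frac{\pi r}{4\gamma(r)},\qquad\|\omega\|^2\sim\frac{\pi r^5}{512\,\gamma(r)^3}.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm-exponent}
Fix $d\geq1$ and $h(x)=x_1$. There are densities indexed by $r\geq2$, each with all derivatives of $U$ of order at least two bounded, such that (H1)-(H3) hold with
\begin{equation*}
\|g\|_4=O(r),\qquad M=O(r^4),\qquad C_P=O(r^5e^{r^2/2}),
\end{equation*}
and every exact pair has $\|w\|\geq e^{3r^2/4-O(r)}$ as $r\to\infty$. Consequently, no bound
\begin{equation*}
\inf_\cE\|w\|\leq C_d(1+M+\|g\|_4)^N(1+C_P)^\alpha
\end{equation*}
holds with $\alpha<3/2$, whatever $C_d$ and $N$ are.
\end{theorem}
\begin{IEEEproof}
For $d=1$, take $p=m_r$ and use Lemma \ref{lem-bimodal} and uniqueness.

For $d\geq2$, we move the pass between the two modes far to one side. Let $Y_1,\dots,Y_d$ be independent, where $Y_1$ has density $m_r$ and the others have density $1/(\pi\cosh y)$. Fix $\zeta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and let $p$ be the density of $Y+2r^2\zeta(Y_1)e_2$. Up to a constant,
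\begin{equation*}
U=\tfrac12x_1^2-\log\cosh rx_1+\log\cosh\left(x_2-2r^2\zeta(x_1)\right)+\sum_{j\geq3}\log\cosh x_j,
\end{equation*}
which gives the claims on $U$ and $M$. The claim on $g=x_1$ is clear. The log-concave density $1/(\pi\cosh y)$ satisfies a Poincar\'e inequality, that inequality tensorizes, and the shear is $O(r^2)$-Lipschitz. With Lemma \ref{lem-bimodal}, this gives the bound on $C_P$.

Let $\Omega=\{|x_1|\leq1\}$. We claim that
\begin{equation}\label{eqn-three}
\begin{gathered}
\int_\Omega|x|p\,dx\leq e^{-r^2/2+O(r)},\qquad
\int_{|x|>r^2}|x|^2p\,dx\leq e^{-r^2/2+O(r)},\\
\int_{\Omega\cap\{|x|<r^2+2\}}p\,dx\leq e^{-3r^2/2+O(r)}.
\end{gathered}
\end{equation}
The event $|Y_1|\leq2$ has probability $e^{-r^2/2+O(r)}$. This gives the first bound and controls the part $|x_1|\leq2$ of the second integral. Off this event the shear is the identity, and $\mathbb E[|Y|^2\mathbf 1_{|Y|>r^2}]\leq Ce^{-r^2/2}\,\mathbb Ee^{3|Y|/4}\leq e^{-r^2/2+O(r)}$. The last set in \eqref{eqn-three} requires both $|Y_1|\leq1$ and $Y_2<2-r^2$, which gives the third bound.

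Fix a smooth odd nondecreasing function $f(x_1)$ equal to $\sgn x_1$ off $\Omega$. For large $r$ and any exact pair,
\begin{equation*}
1\leq\la gf\ra=\la K\cdot\nabla f\ra\leq C\int_\Omega|K|p\,dx.
\end{equation*}
Split the integral at $|x|=r^2+2$ and apply the Cauchy-Schwarz inequality to each part. By \eqref{eqn-three}, \eqref{eqn-Kbound} and \eqref{eqn-tail} with $\rho=r^2$,
\begin{equation*}
1\leq\|K\|e^{-3r^2/4+O(r)}+\left(\int_{|x|\geq r^2+2}\frac{|K|^2}{|x|}p\,dx\right)^{1/2}e^{-r^2/4+O(r)}\leq\|w\|^{1/2}e^{-3r^2/8+O(r)}.
\end{equation*}
This is the required lower bound.
\end{IEEEproof}

\section{The closure of the admissible control inputs}

In this section $d\geq2$ and (H1)-(H3) hold. Let
\begin{equation*}
\cV=\{V\in C_c^\infty(\R^d;\R^d):\nabla\cdot(pV)=0\},\qquad
\cE_0=\{(K_0+V,\ \Gamma[K_0+V]+Y):V,Y\in\cV\}.
\end{equation*}
Thus $\cE_0$ consists of the exact pairs that differ from $(K_0,w_0)$ by smooth compactly supported fields. They are all admissible whenever $(K_0,w_0)$ is, for instance in the situation of Remark \ref{rm-adm}.

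\begin{theorem}\label{thm-closure}
Let $d\geq2$ and assume (H1)-(H3). A pair $(K,w)$ is a subsolution if and only if there are $(K_n,w_n)\in\cE_0$ such that $K_n\rightharpoonup K$ weakly and $w_n\to w$ strongly in $L^2(p)$. Hence $\cS$ is also the closure, in this sense, of the exact pairs and, if $K_0\in H^l(p)$, of the admissible pairs.
\end{theorem}

Fix an orthonormal basis $(f_j)$ of the vector fields in $L^2(p)$, and let $\cB$ be the closure of $\cE_0$ in $L^2(p)\times L^2(p)$ for the norm
\begin{equation*}
\Big(\sum_j2^{-j}\la K\cdot f_j\ra^2\Big)^{1/2}+\|w\|.
\end{equation*}
By \eqref{eqn-Kbound}, a sequence in $\cS$ converges in this norm exactly when it converges as in the theorem. Since $\cS$ is weakly closed, $\cB\subset\cS$. The reverse inclusion needs three lemmas. A bar denotes the mean over a $1$-periodic variable $\tau$.

\begin{lemma}\label{lem-profile}
Let $b\in C_c^\infty(\R^d)$, let $c$ be smooth near $\supp b$, and let $\eps>0$. There is a smooth function $s(x,\tau)$, $1$-periodic in $\tau$ and zero for $x\notin\supp b$, such that for every $x\in\supp b$,
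\begin{equation*}
\overline s=0,\qquad\overline{s^2}=b^2,\qquad\overline{(s^2-cs-b^2)^2}\leq\eps^2.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
For $\beta\in\R$, let $\sigma_-<0<\sigma_+$ be the roots of $\sigma^2-\beta\sigma-1$, and let $\ell=-\sigma_-/(\sigma_+-\sigma_-)$. The periodic step function equal to $\sigma_+$ on $[0,\ell)$ and $\sigma_-$ on $[\ell,1)$ has mean zero. It solves the quadratic equation, so its mean square is one. Mollify it in $\tau$ and divide by the $L^2(0,1)$ norm of the result. For $\beta$ in any given bounded interval, this gives a function $\sigma(\beta,\tau)$, smooth in both variables, with $\overline\sigma=0$ and $\overline{\sigma^2}=1$. As the mollification scale tends to zero, $\sigma^2-\beta\sigma-1\to0$ in $L^2(0,1)$, uniformly on that interval.

For $\delta>0$, put $\beta=cb/(b^2+\delta^2)$ and $s=b\,\sigma(\beta,\tau)$. Then
\begin{equation*}
s^2-cs-b^2=b^2(\sigma^2-\beta\sigma-1)-\frac{cb\,\delta^2}{b^2+\delta^2}\,\sigma.
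\end{equation*}
The last term has $L^2(0,1)$ norm at most $|c|\delta/2$. Choose $\delta$ first and the mollification scale afterwards.
\end{IEEEproof}

\begin{lemma}\label{lem-step}
If $(K,w)\in\cE_0$, $b\in C_c^\infty(\R^d)$ and $e$ is a unit vector, then $(K,w+\Gamma[be])\in\cB$.
\end{lemma}
\begin{IEEEproof}
Choose orthonormal coordinates with $e=e_1$, and write $\nabla^\perp f=(\partial_2f,-\partial_1f,0,\dots,0)$. For $\kappa>0$ let
\begin{equation*}
\theta=x_2-\tfrac\kappa2(x_1^2+x_2^2),\qquad\xi=\nabla^\perp\theta=(1-\kappa x_2,\ \kappa x_1,\ 0,\dots,0).
\end{equation*}
Then
\begin{equation}\label{eqn-xi}
\nabla\cdot\xi=0,\qquad\xi\cdot\nabla\theta=0,\qquad(\xi\cdot\nabla)\xi=\kappa\nabla\theta.
\end{equation}
As $\kappa\to0$, $\Gamma[b\xi]\to\Gamma[be]$ uniformly. It therefore suffices to show $(K,w+\Gamma[b\xi])\in\cB$ for each fixed $\kappa$ so small that $\partial_2\theta>1/2$ on a ball containing $\supp b$. On this ball $\theta$ may replace $x_2$ as a coordinate. Hence
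\begin{equation}\label{eqn-average}
\int f(x,n\theta(x))dx\to\int\overline f(x)dx\qquad(n\to\infty)
\end{equation}
for every continuous $f(x,\tau)$ that is periodic in $\tau$ and zero for $x\notin\supp b$.

\emph{The new gain.} Take $s$ from Lemma \ref{lem-profile}, with
\begin{equation*}
c=-\frac{2\nabla\theta\cdot(\xi\cdot\nabla)K}{\kappa|\nabla\theta|^2},
\end{equation*}
and let $\Sigma(x,\tau)=\int_0^\tau s(x,\tau')d\tau'$, which is periodic. Below, functions of $(x,\tau)$ are evaluated at $\tau=n\theta(x)$, and $\nabla_x$ differentiates at fixed $\tau$. All perturbations are supported in $\supp b$, and the $O(1/n)$ terms are uniform in $x$ for fixed $\kappa$ and $\eps$. Define
\begin{equation*}
V_n=\frac1{np}\nabla^\perp\left[p\,\Sigma(x,n\theta)\right]=s\xi+\frac1{np}\nabla_x^\perp(p\Sigma).
\end{equation*}
Then $V_n\in\cV$. The $V_n$ are uniformly bounded, and $V_n\rightharpoonup0$ by \eqref{eqn-average}. Since $\nabla\cdot(pV_n)=0$, replacing $K$ by $K+V_n$ adds $\nabla\cdot(pD_n)$ to the right-hand side of \eqref{eqn-w}, where
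\begin{equation*}
D_n=(V_n\cdot\nabla)K+\tfrac12(V_n\cdot\nabla)V_n.
\end{equation*}

\emph{The leading term.} We have $nV_n\cdot\nabla\theta=-p^{-1}\xi\cdot\nabla_x(p\Sigma)$. The chain rule and \eqref{eqn-xi} thus give $D_n=D(x,n\theta)+O(1/n)$, with
\begin{equation*}
D=s(\xi\cdot\nabla)K+\frac\kappa2s^2\nabla\theta+\frac12\left[s\,\xi\cdot\nabla_xs-\frac{\partial_\tau s}p\,\xi\cdot\nabla_x(p\Sigma)\right]\xi.
\end{equation*}
After an integration by parts in $\tau$, the mean of the bracket is
\begin{equation*}
\overline{s\,\xi\cdot\nabla_xs}+p^{-1}\overline{s\,\xi\cdot\nabla_x(ps)}=p^{-1}\xi\cdot\nabla(pb^2).
\end{equation*}
Therefore $\overline D=\frac\kappa2b^2\nabla\theta+\frac1{2p}[\xi\cdot\nabla(pb^2)]\xi=\Gamma[b\xi]$. Separating the component along $\nabla\theta$ and using the definition of $c$, we obtain
\begin{equation}\label{eqn-split}
D-\overline D=\frac\kappa2(s^2-cs-b^2)\nabla\theta+P,\qquad P\cdot\nabla\theta=0,\quad\overline P=0.
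\end{equation}

\emph{The new drift.} Let $Q(x,\tau)=\int_0^\tau P(x,\tau')d\tau'$, which is periodic, let $\nu=\nabla\theta/|\nabla\theta|^2$, and put
\begin{equation*}
Y_n=\frac1{np}\nabla\cdot\left[p\,(Q\nu^T-\nu Q^T)(x,n\theta)\right].
\end{equation*}
The matrix is antisymmetric, so $Y_n\in\cV$. Also,
\begin{equation*}
Y_n=P(\nu\cdot\nabla\theta)-\nu(P\cdot\nabla\theta)+O(1/n)=P+O(1/n).
\end{equation*}
With $w_n=w+D_n-Y_n$, the pair $(K+V_n,w_n)$ belongs to $\cE_0$. By \eqref{eqn-split}, \eqref{eqn-average} and Lemma \ref{lem-profile},
\begin{equation*}
\limsup_{n\to\infty}\|w_n-w-\Gamma[b\xi]\|\leq\frac{\kappa\eps}2\|\nabla\theta\|.
\end{equation*}
Since $\eps$ is arbitrary, the lemma follows.
\end{IEEEproof}

If $\psi:\R^d\to\R$ is convex, its distributional Hessian $D^2\psi$ is a positive semidefinite matrix of Radon measures. For a continuous field $V$ we put $q_\psi(V)=\int pV^TD^2\psi\,V\in[0,\infty]$.

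\begin{lemma}\label{lem-approx}
Let $\psi:\R^d\to\R$ be convex, with $\nabla\psi\in L^2(p)$.
\begin{enumerate}
\item[(i)] If $(K,w)\in\cE_0$, then $q_\psi(K)=-2\la w\cdot\nabla\psi\ra$.
\item[(ii)] If $(K,w)\in\cS$, there are $K_n\in K_0+\cV$ with $K_n\to K$ in $L^2(p)$ and $\limsup q_\psi(K_n)\leq-2\la w\cdot\nabla\psi\ra$.
\end{enumerate}
\end{lemma}

Its proof is a regularization argument, given in Appendix C.

\begin{IEEEproof}[Proof of Theorem \ref{thm-closure}]
Let $\cN$ be the closed convex cone in $L^2(p)$ generated by $\cV$ and the fields $\Gamma[be]$ of Lemma \ref{lem-step}. For each generator $z$ we have $\cE_0+(0,z)\subset\cB$, and so $\cB+(0,z)\subset\cB$. Taking sums and limits,
\begin{equation}\label{eqn-cone}
\cB+(0,z)\subset\cB\qquad\text{for all }z\in\cN.
\end{equation}

We first examine the polar cone of $\cN$. Suppose $G\in L^2(p)$ satisfies $\la G\cdot z\ra\leq0$ on $\cN$. Then $G\,dx$ annihilates all divergence-free test fields, so $G=\nabla\psi$ with $\psi\in H^1_{\rm loc}$. Choosing $b$ with $pb^2=\eta_\eps(y-\cdot)$ gives
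\begin{equation*}
0\leq-2\la\nabla\psi\cdot\Gamma[be]\ra=\partial_e^2(\psi*\eta_\eps)(y).
\end{equation*}
Hence $\psi$ has a convex representative. For $V\in\cV$ it follows that $\la G\cdot\Gamma[V]\ra=-\frac12q_\psi(V)\leq0$. By the bipolar theorem, $\Gamma[V]\in\cN$.

Next, $\cB$ is convex. Given $(K',w'),(K'',w'')\in\cE_0$, put $K=(K'+K'')/2$ and $V=(K'-K'')/2\in\cV$. Then $(w'+w'')/2=\Gamma[K]+\Gamma[V]+Y$ for some $Y\in\cV$, so the midpoint lies in $\cB$ by \eqref{eqn-cone}. Passing to limits shows that the closed set $\cB$ is midpoint convex, hence convex.

Finally, suppose $(K,w)\in\cS\setminus\cB$. Since $\cB$ is convex and strongly closed, there are $G_1,G_2\in L^2(p)$ with
\begin{equation}\label{eqn-separate}
\la G_1\cdot K+G_2\cdot w\ra>\sup_{(K',w')\in\cB}\la G_1\cdot K'+G_2\cdot w'\ra.
\end{equation}
By \eqref{eqn-cone}, $G_2$ lies in the polar cone of $\cN$, so $G_2=\nabla\psi$ with $\psi$ convex. Take $K_n$ from Lemma \ref{lem-approx}(ii). The pairs $(K_n,\Gamma[K_n])$ lie in $\cE_0$, and part (i) gives
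\begin{equation*}
\liminf_n\la G_1\cdot K_n+\nabla\psi\cdot\Gamma[K_n]\ra=\la G_1\cdot K\ra-\tfrac12\limsup_nq_\psi(K_n)\geq\la G_1\cdot K+\nabla\psi\cdot w\ra.
\end{equation*}
This contradicts \eqref{eqn-separate}, so $\cB=\cS$.
\end{IEEEproof}

\section{The least drift}

\subsection{A duality formula}

Let $\Psi_+$ be the set of uniformly convex members of $\Psi$. For $\psi\in\Psi_+$ define
\begin{equation*}
\mathcal Q(\psi)=\sup_{\phi\in C_c^\infty}\left\la2g\phi-\nabla\phi^T(\nabla^2\psi)^{-1}\nabla\phi\right\ra.
\end{equation*}
This is the squared $H^{-1}(p)$ norm of $g$ in the Hessian metric of $\psi$.

\begin{theorem}\label{thm-dual}
Let $d\geq2$ and assume (H1)-(H3). For every $\lambda\geq0$,
\begin{equation}\label{eqn-dual}
\inf_\cE\left(\|w\|^2+\lambda\|K\|^2\right)=\inf_{\cE_0}\left(\|w\|^2+\lambda\|K\|^2\right)=\sup_{\psi\in\Psi_+}\left\{\mathcal Q(\psi)-\|\nabla\psi-\lambda x\|^2\right\}.
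\end{equation}
In particular,
\begin{equation}\label{eqn-dual0}
\inf_\cE\|w\|=\inf_{\cE_0}\|w\|=\sup_{\psi\in\Psi_+}\frac{\mathcal Q(\psi)}{2\|\nabla\psi\|}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By \eqref{eqn-energy}, the cost of an exact pair equals $J(w)=\|w\|^2-2\lambda\la w\cdot x\ra$, which is continuous in $w$. By Theorem \ref{thm-closure}, both infima in \eqref{eqn-dual} equal
\begin{equation*}
\inf_\cS J=\inf_{K,w}\ \sup_{\psi\in\Psi}\mathcal L,\qquad\mathcal L=J(w)+\la2w\cdot\nabla\psi+K^T\nabla^2\psi K\ra,
\end{equation*}
where $K$ ranges over all gains and $w$ over $L^2(p)$.

The lopsided minimax theorem \cite[section 6.2]{AE} allows an infimum and a supremum over convex sets to be exchanged if the function is convex and lower semicontinuous in the first variable, concave in the second, and has compact sublevel sets for one value of the second. These conditions hold for the weak topology, the last with $\psi=|x|^2/2$. Minimizing in $w$, we get
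\begin{equation*}
\inf_\cS J=\sup_{\psi\in\Psi}\left\{\inf_K\la K^T\nabla^2\psi K\ra-\|\nabla\psi-\lambda x\|^2\right\}.
\end{equation*}
Adding $\delta|x|^2$ to $\psi$ and letting $\delta\downarrow0$ shows that $\Psi$ may be replaced by $\Psi_+$.

For $\psi\in\Psi_+$, give $L^2(p)$ the equivalent inner product $\la K^T\nabla^2\psi K'\ra$. A field is a gain exactly when its inner product with $(\nabla^2\psi)^{-1}\nabla\phi$ is $\la g\phi\ra$ for all $\phi\in C_c^\infty$. The gain of least norm is the projection of $K_0$ onto the closure of these fields, and its squared norm is $\mathcal Q(\psi)$. This proves \eqref{eqn-dual}. Since $\mathcal Q(t\psi)=t\mathcal Q(\psi)$, maximizing over $t>0$ at $\lambda=0$ gives \eqref{eqn-dual0}.
\end{IEEEproof}

\subsection{Adding unobserved coordinates to a scalar problem}

A scalar problem has only one exact pair. An independent, unobserved coordinate adds nothing to the estimation problem, but it changes the least drift.

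\begin{corollary}\label{coro-isotonic}
Let $d\geq2$, $p=p_1(x_1)p_2(x')$ with $x'=(x_2,\dots,x_d)$, and $h=h(x_1)$, and assume (H1)-(H3). Let $(k,\omega)$ be the exact pair for $(p_1,h)$, and let $\omega^*$ be the projection of $\omega$ onto the cone of nonincreasing functions in $L^2(p_1)$. Then
\begin{equation*}
\inf_\cE\|w\|=\inf_{\cE_0}\|w\|=\|\omega^*\|,
\end{equation*}
and every exact pair satisfies
\begin{equation}\label{eqn-pyth}
\|w\|^2\geq\|\omega^*\|^2+\|w-\omega^*e_1\|^2.
\end{equation}
If $\omega$ is nonincreasing, the explicit control is optimal. Otherwise no exact pair attains the infimum.
\end{corollary}
\begin{IEEEproof}
Here $(K_0,w_0)=(ke_1,\omega e_1)$. The projection satisfies $\la(\omega-\omega^*)f\ra\leq0$ for all nonincreasing $f\in L^2(p_1)$, with equality for $f=\omega^*$. For $\psi\in\Psi$, the choice $f=-\int\partial_1\psi\,p_2\,dx'$ gives $\la\omega^*\partial_1\psi\ra\leq\la\omega\,\partial_1\psi\ra$. Thus $(K_0,\omega^*e_1)\in\cS$, and Theorem \ref{thm-closure} yields $\inf_{\cE_0}\|w\|\leq\|\omega^*\|$.

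Let $(K,w)$ be exact. By Lemma \ref{lem-test}, $\int(K\cdot e_1)p_2\,dx'$ is a scalar gain, so it equals $k$. For $\psi=\psi(x_1)\in\Psi$ and $f=-\psi'$, Jensen's inequality gives
\begin{equation*}
2\la f\,w\cdot e_1\ra=\la(K\cdot e_1)^2\psi''\ra\geq\la k^2\psi''\ra=2\la f\omega\ra.
\end{equation*}
By truncation and mollification, such $f$ are dense among the nonincreasing functions in $L^2(p_1)$. Hence $\la\omega^*w\cdot e_1\ra\geq\la\omega^*\omega\ra=\|\omega^*\|^2$, which is \eqref{eqn-pyth}.

A minimizer must therefore have $w=\omega^*e_1$. Testing with $x_j^2$ for $j\geq2$ then shows that $K$ is parallel to $e_1$. By \eqref{eqn-K}, the integrable function $p(K\cdot e_1-k)$ does not depend on $x_1$, so $K=K_0$. The same argument with \eqref{eqn-w} gives $\omega^*=\omega$.
\end{IEEEproof}

\begin{corollary}\label{coro-bimodal}
Let $d\geq2$, let $p$ be the equal mixture of the Gaussians with means $\pm re_1$ and covariance $I_d$, and let $h=x_1$. As $r\to\infty$,
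\begin{equation*}
\|w_0\|\sim c_0\,r^{5/2}e^{3r^2/4},\qquad\inf\|w\|\sim\frac{\sqrt{2\pi}}4\,r^2e^{r^2/2},
\end{equation*}
where $c_0=(\pi/512)^{1/2}(2\pi)^{3/4}$ and the infimum may be taken over exact or over admissible pairs. It is reached up to a factor $1+o(1)$ by admissible pairs with $\|K\|=O(r)\|K_0\|$.
\end{corollary}
\begin{IEEEproof}
We apply Corollary \ref{coro-isotonic} with $p_1=m_r$. Lemma \ref{lem-bimodal} gives the asymptotics of $\|w_0\|$ and shows that the members of $\cE_0$ are admissible. With $f=-\sgn x_1$,
\begin{equation*}
\|\omega^*\|\geq\la\omega^*f\ra\geq\la\omega f\ra=S(0).
\end{equation*}

For the upper bound, let $A=S(0)/\Phi(r/2)$ and, for $x\in\R$,
\begin{equation*}
\tilde S(x)=2A\int_{|x|}^\infty m_r\,dy+\bar kF(x),\qquad\tilde\omega=\frac{\tilde S'}{2m_r}=-A\sgn x-\frac{\bar k}2x.
\end{equation*}
The first term of $\tilde S$ is at least $S(0)$ for $|x|\leq r/2$, and the second is at least $kF$ elsewhere. Hence $\tilde S\geq S$. For $\psi\in\Psi$, integration by parts in $x_1$ gives
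\begin{equation*}
\la2\tilde\omega\,\partial_1\psi+k^2\partial_1^2\psi\ra=-\int(\tilde S-S)\,\partial_1^2\psi\;p_2\,dx\leq0.
\end{equation*}
Thus $(K_0,\tilde\omega e_1)\in\cS$. Since $\bar k=O(re^{r^2/8})$, we have $\|\tilde\omega\|\sim S(0)$, and the asymptotics of the infimum follow from Theorem \ref{thm-closure} and \eqref{eqn-asym}. By \eqref{eqn-energy}, the approximating pairs satisfy
\begin{equation*}
\lim_n\|K_n\|^2=-2\la\tilde\omega x_1\ra\sim2rS(0)\sim\frac{2r^2}\pi\|K_0\|^2,
\end{equation*}
which proves the last claim.
\end{IEEEproof}

\begin{remark}
In this example $\hat h=0$, so $w=u$. The explicit drift is already a gradient, so no divergence-free correction with the gain held fixed, as in \cite{TM21}, reduces it. The improvement comes from changing the gain. The new gains oscillate, and we do not bound their derivatives uniformly.
\end{remark}

\section{Conclusion}

At a fixed time and under (H2) and (H3), a fourth moment of $h$ gives a square-integrable drift satisfying \eqref{eqn-upper}. No choice of gain allows a lower moment, or a lower power of $C_P$ in a bound that is polynomial in the other data. For $d\geq2$ and under (H1)-(H3), the exact controls are dense in the convex set of subsolutions, and convex test functions give the exact value of the least drift. For an individual density this value can be exponentially smaller than that of the explicit control. Vector observations, and the cost of implementing the oscillating gains with finitely many particles, are not treated here.

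\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{thm-exist}}

\begin{IEEEproof}
Write $K=K_0=\nabla\phi$ and $G=\|g\|_4$. The symbol $\lesssim$ hides absolute constants. From $\|K\|^2=\la g\phi\ra$ and (H2) we get $\|\phi\|\leq C_PG$. Let $\phi_j=\max\{-j,\min\{\phi,j\}\}$. Testing with $\phi_j^3$ gives $3\|\phi_j\nabla\phi_j\|^2\leq G\|\phi_j\|_4^3$. Applying (H2) to $\phi_j^2$ then gives
\begin{equation*}
\|\phi_j\|_4^4\leq(C_PG)^4+\tfrac43C_PG\|\phi_j\|_4^3.
\end{equation*}
Thus $\|\phi_j\|_4\leq2C_PG$, and letting $j\to\infty$,
\begin{equation}\label{eqn-phiK}
\|\phi K\|\lesssim C_P^{3/2}G^2.
\end{equation}

Let $\chi=\chi_R$ and $\delta=\sup|\nabla\chi|$. With $|\nabla K|$ the Hilbert-Schmidt norm, consider the finite quantities
\begin{equation*}
E=\big\|\chi|K|^2\big\|,\qquad N=\big\|\chi^2|K||\nabla K|\big\|,\qquad H=\|\chi^2gK\|\leq GE^{1/2}.
\end{equation*}
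Testing \eqref{eqn-K} with $\chi^2|K|^2\phi$ gives
\begin{equation}\label{eqn-E}
E^2=\left\la\phi\left[g\chi^2|K|^2-K\cdot\nabla(\chi^2|K|^2)\right]\right\ra\leq\|\phi K\|(H+2N+2\delta E).
\end{equation}
Testing it with $\chi^4|K|^2g$ gives
\begin{equation*}
\la\chi^4|K|^2K\cdot\nabla g\ra=H^2-\la gK\cdot\nabla(\chi^4|K|^2)\ra\leq H^2+2HN+4\delta HE.
\end{equation*}

Differentiating $\Delta\phi-\nabla U\cdot\nabla\phi=-g$ yields $-p^{-1}\nabla\cdot(p\nabla K_i)=\partial_ig-(\nabla^2U\,K)_i$. Multiply by $\chi^4|K|^2K_ip$, sum over $i$ and integrate. By (H3),
\begin{equation*}
N^2+\tfrac12\left\la\chi^4\big|\nabla|K|^2\big|^2\right\ra+2\left\la\chi^3|K|^2\nabla\chi\cdot\nabla|K|^2\right\ra\leq\la\chi^4|K|^2K\cdot\nabla g\ra+ME^2.
\end{equation*}
The third term on the left is at most $4\delta EN$ in absolute value. Hence
\begin{equation*}
N^2\leq H^2+2HN+4\delta E(H+N)+ME^2,\qquad\text{so that}\qquad N\lesssim H+(\sqrt M+\delta)E.
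\end{equation*}
Inserting this and \eqref{eqn-phiK} in \eqref{eqn-E}, we find $E^2\lesssim C_P^{3/2}G^2[GE^{1/2}+(\sqrt M+\delta)E]$, and therefore
\begin{equation*}
E\lesssim\left[C_P+(\sqrt M+\delta)C_P^{3/2}\right]G^2.
\end{equation*}
By \eqref{eqn-explicit}, $\|\chi^2w_0\|\leq(H+N)/2\lesssim GE^{1/2}+(\sqrt M+\delta)E$. Let $R\to\infty$, so that $\delta\to0$. We obtain $K\in L^4(p)$ and, with $t=\sqrt{MC_P}$,
\begin{equation*}
\|w_0\|\lesssim C_P^{1/2}\left[(1+t)^{1/2}+t(1+t)\right]G^2\lesssim C_P^{1/2}(1+t^2)G^2.
\end{equation*}
Finally, $w_0=\Gamma[K]$ solves \eqref{eqn-w}, so the pair is exact.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem-bimodal}}

\begin{IEEEproof}
Direct integration gives $F=m_r+\frac r2[\Phi(x+r)-\Phi(x-r)]$, so $k\geq1$. The function $F$ is even with maximum at $0$, and $F(y/r)\sim r/2$ for fixed $y$. Differentiation gives
\begin{equation}\label{eqn-omega}
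k'=-x+k(x-r\tanh rx),\qquad\omega=-xk+\tfrac12k^2(x-r\tanh rx).
\end{equation}
In particular, $|\omega|\leq2(|x|+r)k^2$.

The function $(\log m_r)'=r\tanh rx-x$ is concave on $[0,r/2]$ and nonnegative at both ends. Using also $\cosh rx\geq e^{r|x|}/2$, we get
\begin{equation}\label{eqn-mlower}
m_r(x)\geq\gamma(r)\max\left\{1,\tfrac12e^{3r|x|/4}\right\}\qquad\text{for }|x|\leq r/2.
\end{equation}
As $m_r(0)=\gamma(r)$, it follows that $S\leq S(0)$ and $k\leq k(0)$ there. For $x\geq r/2$,
\begin{equation*}
k(x)\leq1+r\,\frac{1-\Phi(x-r)}{\gamma(x-r)}\leq\bar k,
\end{equation*}
because the Mills ratio $(1-\Phi)/\gamma$ is decreasing. Thus $\sup k=O(re^{r^2/2})$. By \eqref{eqn-omega}, all derivatives of $k$ grow at most polynomially, so $k\in H^j(m_r)$ for all $j$.

The bound on the Poincar\'e constant follows from the classical variance inequality \cite{CP}:
\begin{equation*}
\|f-\la f\ra\|^2\leq\iint_{x<y}(y-x)\left(\int_x^yf'(t)^2dt\right)m_r(x)m_r(y)\,dx\,dy=\int f'^2F\,dt=\la kf'^2\ra.
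\end{equation*}

The region $|x|>r/2$ contributes $O(r^2e^{r^2/4})$ to $\|k\|^2$ and $O(r^6e^{r^2/2})$ to $\|\omega\|^2$, which is negligible in \eqref{eqn-asym}. In the remaining region put $x=y/r$. For fixed $y$,
\begin{equation*}
\frac{\gamma(r)}{r^2}\,k^2m_r\to\frac1{4\cosh y},\qquad\frac{\gamma(r)^3}{r^6}\,\omega^2m_r\to\frac{\tanh^2y}{64\cosh^3y}.
\end{equation*}
By \eqref{eqn-mlower}, both expressions are at most $Ce^{-3|y|/4}$. The limits have integrals $\pi/4$ and $\pi/512$, and dominated convergence gives \eqref{eqn-asym}.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem-approx}}

\begin{IEEEproof}
(i) Write $w=\Gamma[K]+Y$ with $Y\in\cV$. Then $\la Y\cdot\nabla\psi\ra=0$, and integration by parts gives
\begin{equation*}
-2\la\chi_R\Gamma[K]\cdot\nabla\psi\ra=\int\chi_R\,pK^TD^2\psi\,K+\la(K\cdot\nabla\chi_R)(K\cdot\nabla\psi)\ra.
\end{equation*}
The last term is at most $CR^{-1}\|K\|_4^2\|\nabla\psi\|$ in absolute value, and $K\in L^4(p)$ by Theorem \ref{thm-exist}. Let $R\to\infty$.

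(ii) Write $D^2\psi=A\mu$, where $\mu=\Delta\psi$ and $A$ is a Borel field of positive semidefinite matrices of trace one. Put $V=K-K_0$ and
\begin{equation*}
K^\eps=\frac{(pK)*\eta_\eps}p,\qquad V^\eps=\frac{(pV)*\eta_\eps}p.
\end{equation*}
Then $\nabla\cdot(pV^\eps)=0$, $V^\eps\to V$ in $L^2_{\rm loc}$, and $K_0+V^\eps-K^\eps\to0$ locally uniformly.

\emph{A local bound.} Fix an open ball $B$. For large $L$, the function $\psi_L(x)=\inf_y\{\psi(y)+L|x-y|\}$ is convex, $L$-Lipschitz and equal to $\psi$ on $B$. Almost everywhere, $\nabla\psi_L=\nabla\psi$ where $|\nabla\psi|\leq L$, and $|\nabla\psi_L|\leq|\nabla\psi|$ elsewhere. So $\nabla\psi_L\to\nabla\psi$ in $L^2(p)$. The Cauchy-Schwarz inequality gives the matrix inequality
\begin{equation*}
pK^\eps(K^\eps)^T\leq\frac{p*\eta_\eps}p\,\left[(pKK^T)*\eta_\eps\right].
\end{equation*}
Let $c_\eps=\sup_B(p*\eta_\eps)/p$, which tends to $1$. Since $\psi_L*\eta_\eps\in\Psi$, \eqref{eqn-sub} yields
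\begin{equation*}
\int_B|A^{1/2}K^\eps|^2p\,d\mu\leq c_\eps\la K^T\nabla^2(\psi_L*\eta_\eps)K\ra\leq-2c_\eps\la w\cdot\nabla(\psi_L*\eta_\eps)\ra.
\end{equation*}
Let $\eps\to0$ and then $L\to\infty$. The upper limit of the left-hand side is at most $-2\la w\cdot\nabla\psi\ra$, for every $B$. Along a subsequence, $A^{1/2}V^\eps$ therefore converges weakly in $L^2(B;p\,d\mu)$, for every $B$, to a field $\tilde V$ with
\begin{equation}\label{eqn-tilde}
\int|A^{1/2}K_0+\tilde V|^2p\,d\mu\leq-2\la w\cdot\nabla\psi\ra.
\end{equation}
By (i), $q_\psi(K_0)<\infty$. Hence $(V,\tilde V)$ lies in the Hilbert space $\mathcal H=L^2(p\,dx)\times L^2(p\,d\mu)$.

\emph{Compact support.} We claim that $(V,\tilde V)$ lies in the closure of the subspace $\{(Y,A^{1/2}Y):Y\in\cV\}$ of $\mathcal H$. Let $(G,\tilde G)$ be orthogonal to this subspace. The locally finite vector measure $G\,dx+A^{1/2}\tilde G\,d\mu$ annihilates all divergence-free test fields, so it equals $Df$ for some $f\in BV_{\rm loc}$.

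Let $f_j=j\arctan(f/j)$. By the chain rule in $BV$ \cite[Theorem 3.96]{AFP}, composition with a Lipschitz $C^1$ function multiplies the diffuse part of $Df$ by the derivative of that function, and the jump part by its difference quotient. Thus $Df_j=\vartheta_jDf$ for Borel functions $0\leq\vartheta_j\leq1$, which may be chosen to tend to $1$ everywhere. Since $\nabla\cdot(pV^\eps)=0$,
\begin{equation*}
\int\chi_R\,pV^\eps\cdot Df_j=-\la f_jV^\eps\cdot\nabla\chi_R\ra.
\end{equation*}
Letting $\eps\to0$ along the subsequence, we obtain
\begin{equation*}
\int\chi_R\vartheta_j\,V\cdot G\,p\,dx+\int\chi_R\vartheta_j\,\tilde V\cdot\tilde G\,p\,d\mu=-\la f_jV\cdot\nabla\chi_R\ra.
\end{equation*}
As $R\to\infty$ the right-hand side tends to zero, because $f_j$ is bounded. Letting next $j\to\infty$ shows that $(V,\tilde V)$ is orthogonal to $(G,\tilde G)$, which proves the claim.

Choose $V_n\in\cV$ with $(V_n,A^{1/2}V_n)\to(V,\tilde V)$ in $\mathcal H$. Then $K_n=K_0+V_n$ converges to $K$ in $L^2(p)$, and $q_\psi(K_n)$ converges to the left-hand side of \eqref{eqn-tilde}.
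\end{IEEEproof}

\end{document}
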